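# Exact Tree Simplification under Few Changes, in Parallel, and with Repeated Subtrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Marsic and Sun solved the Exclusive Multiple Choice Tree Knapsack Problem (EMCTKP) with n items and capacity R in O(nR) time. Their method may need the same time again after one item changes. We show that, for every fixed integer c ≥ 1, an instance can be solved and preprocessed in O(nR + n^c R^{1/c}) time so that the exact optimum is restored after a change of a cost or benefit in O(f^{c−1}(log n)^c R^{1+1/c}) worst-case time. Here the shape of the tree is fixed, and f bounds the number of items that differ from their initial values. The case c = 1 includes the original bound. Larger c brings the update time close to linear in R when f is small, wherever the changes occur. We also solve every instance with Õ(nR) work and Õ(R^{1/c}) parallel depth. Finally, if sharing identical subtrees gives a description of size s, we compute the optimum in O(s^{d+1}R^{1+2^{−d}}) time for every fixed integer d ≥ 0, regardless of n. All algorithms are deterministic.

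## 1. Introduction

In the tree knapsack problem (TKP), one selects nodes of a rooted tree so as to maximize their benefit within a capacity R, and a node is available only if its parent is selected. Correa, Marsic and Sun [7] added *impostors*, which stand in for whole subtrees, and called the resulting problem EMCTKP. It models the simplification of graphics scenes, where the problem is solved many times as the data change. We call nodes and impostors *items*, and write n for their number.

Johnson and Niemi [11] and Cho and Shaw [5] developed depth-first dynamic programming (DP) for TKP, the latter with running time O(nR). The DPR algorithm of [7] attains this bound for EMCTKP. Kumabe, Maehara and Sin'ya [12] extended the approach to constraints given by tree automata. These algorithms pass a table through the items one at a time, so a change to an early item invalidates all later tables. The Lazy Iterative Arrangement heuristic of [7] helps when the changes are close together, but its worst case is still of order nR.

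The standard alternative combines tables by (max,+)-convolution along a balanced decomposition of the tree [1, 6]. A change then costs O(log n) convolutions, or O(R² log n) time. Alman and Vassilevska Williams [2] recently made this convolution truly subquadratic for polynomially bounded integers, with an exponent close to 2. Polylogarithmic update times are known for approximate knapsack [9, 10]. For the exact tree problem, we know of no earlier worst-case update bound polynomially below both nR and the cost of one convolution.

We make three contributions, for any fixed integers c ≥ 1 and d ≥ 0.

1. We solve EMCTKP in O(nR + n^c R^{1/c}) time and then handle each change of a cost or benefit in O(f^{c−1}(log n)^c R^{1+1/c}) time, provided that at most f items differ from the initial instance at any moment (Theorem 1). No spatial or temporal coherence is assumed.
2. We reduce the Θ(n) consecutive steps of DPR to parallel depth Õ(R^{1/c}), with work Õ(nR) (Theorem 2). Here Õ hides powers of log(nR) that depend on c.
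3. We compute the optimum in O(s^{d+1}R^{1+2^{−d}}) time when the tree is given with identical subtrees shared, in total size s (Theorem 3). The earlier methods need O(s) convolutions or O(nR) time, and n can be exponential in s.

For example, let n = R and f = R^{o(1)}. Taking c = 2 lowers the time per change from nearly R² to R^{3/2+o(1)}, with O(R^{5/2}) preprocessing and the same order of memory as DPR. Larger c gives R^{1+ε} for any ε > 0, with polynomial preprocessing. We do not lower the sequential time for a single instance without repeated subtrees.

The main tool is a way of convolving c+1 tables in O(R^{1+1/c}) time, once the optimal splits of the capacity among every c of them are known. It combines two existing ideas. Lexicographically chosen optima remain optimal when parts are removed, a fact used for unbounded knapsack by Deng, Mao and Zhong [8]. A set with small projections is small [13] and can be listed quickly, as in the join algorithms of Ngo, Porat, Ré and Rudra [14]. Theorem 3 uses initial tables in the manner of [12], together with a separation of high and low degrees familiar from cycle finding [3].

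Section 2 expresses EMCTKP as a circuit on tables. Section 3 presents the witness algorithm, and Section 4 applies it to changing instances. Section 5 treats parallel computation and repeated subtrees. Section 6 concludes.

## 2. Background and Definition of the Tables

Each item has a nonnegative integer cost and an integer benefit. At each node, a solution selects the node itself, one of its impostors, or nothing. Except at the root, it may select something only if the parent node itself is selected. The total cost may not exceed R.

We assume n, R ≥ 2 and put M = R+1. We use a word RAM in which indices and sums of input numbers fit in O(1) words.

**DEFINITION 1.** A *table* is a function P from {0, …, R} to ℤ ∪ {−∞}. Its *support* is the set on which it is finite. We read P(t) as −∞ outside this range, and define

(P ∨ Q)(t) = max{P(t), Q(t)},  (P ⊗ Q)(t) = max_a {P(a) + Q(t−a)}.

The *atom* [r, b] has value b at r and −∞ elsewhere. If r > R, it is the table ⊥ with empty support.

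Both operations are associative and commutative, and ⊗ distributes over ∨.

**DEFINITION 2.** A *circuit* is an acyclic graph of gates. An input gate holds a table, and every other gate applies ∨ or ⊗ to its two ordered children. The table of gate g is P_g. A *formula* is a circuit that is a tree and has atoms as inputs.

Let S_v(t) be the best benefit at cost exactly t in the subtree of v. If v has children u₁, …, u_k and one impostor, then

S_v = [0, 0] ∨ [r′_v, b′_v] ∨ ([r_v, b_v] ⊗ S_{u₁} ⊗ ⋯ ⊗ S_{u_k}),  (1)

where primes denote the impostor's data. In general there is one middle term for each impostor. Thus the table of the root is given by a formula Φ with O(n) gates, in which each item occupies one atom. The optimum for a capacity r ≤ R is the largest entry at positions 0, …, r.

Deleting [0, 0] from (1) enforces the scene completeness condition of [7], under which every leaf must be represented. All our results therefore cover that variant too.

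The next proposition is the depth-first DP of [5, 7, 11] in this notation.

**PROPOSITION 1.** *Given a table A and a formula Ψ with k gates, A ⊗ Ψ can be computed in O(kM) time and space. The atoms used by any finite entry can then be traced in O(k) time.*

*Proof.* Multiplication by an atom is a shift and an addition. Otherwise recurse, using A ⊗ (Ψ′ ∨ Ψ″) = (A ⊗ Ψ′) ∨ (A ⊗ Ψ″) or A ⊗ (Ψ′ ⊗ Ψ″) = (A ⊗ Ψ′) ⊗ Ψ″. Each gate is visited once. For tracing, record which term attains each maximum. ∎

We also need a balanced form of Φ. The construction is standard tree contraction [1, 4, 15], and we include it to verify the properties that we use.

**PROPOSITION 2.** *For any integer 1 ≤ K ≤ n, we can construct in O(n) time a circuit Γ computing the same table as Φ, with the following properties.*

*(a) It has O(n/K) gates. Each input gate, called a block, is specified by a formula with O(K) gates.*

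*(b) Each item occurs in at most two blocks, and each gate has O(log n) ancestors.*

*(c) The subcircuits under the two children of a ⊗-gate are disjoint.*

*The construction does not depend on the costs or benefits.*

*Proof.* Let |v| be the number of gates in the subformula at v, and put ℓ(v) = ⌊(|v|−1)/K⌋. If v has children u and u′, then ℓ(v) ≥ ℓ(u) + ℓ(u′). Mark v if ℓ(v) exceeds both ℓ(u) and ℓ(u′). By induction, the subformula at v has at most max{0, 2ℓ(v)−1} marked gates. So O(n/K) gates are marked in all.

Consider a component of unmarked gates with top gate v. If ℓ(v) = 0, it is a whole subformula with at most K gates. Otherwise, one child of v has the same value of ℓ and the other has value 0. Following the children of equal value leads to a marked gate w. This is the only marked gate directly below the component, and the component has |v| − |w| < K gates.

By distributivity, such a component maps the table X of w to U ∨ (V ⊗ X). Here U is the component with ⊥ in place of w. The formula V is the product of the side subformulas at the ⊗-gates on the path from v down to, but excluding, w. A whole subformula Z is represented by the pair (Z, ⊥), and an empty component by (⊥, [0, 0]). These formulas are the blocks.

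We now have a binary tree whose inner vertices are the marked gates and whose leaves hold ⊥. Every edge, including one above the root, carries a pair (U, V). Take a leaf whose edge has first component Z. Let (U₁, V₁) be the pair above its parent, and (U₂, V₂) the pair above its sibling. Remove the leaf and its parent, and replace the three edges by one edge carrying

- (U₁ ∨ (V₁ ⊗ (Z ∨ U₂)), V₁ ⊗ V₂) if the parent is a ∨-gate;
- (U₁ ∨ (V₁ ⊗ Z ⊗ U₂), V₁ ⊗ Z ⊗ V₂) if the parent is a ⊗-gate.

This preserves the result and creates O(1) gates.

Number the leaves from left to right. In one round remove the odd-numbered leaves that are left children, and in the next remove the other odd-numbered leaves. Removals in the same round involve disjoint edges, because their parents are distinct and nonadjacent. Renumber and repeat. After O(log n) rounds and O(n/K) removals one edge remains, and its U is the output.

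Each pair is used by at most one removal, in a later round, which gives (b). The factors of each product come from different edges, which gives (c). ∎

## 3. The Witness Algorithm

Fix c ≥ 1 and a circuit Γ from Proposition 2 with K ≤ ⌈M^{1/c}⌉. Constants may depend on c. Besides the table of each gate, we record how short sequences of gates best share the capacity. Ties must be broken consistently, so we equip the support of each P_g with a linear order ≺_g, specified below.

**DEFINITION 3.** Let σ = (g₁, …, g_j) be a sequence of gates, possibly with repetitions. A *split* of σ is a vector x with each x_i in the support of P_{g_i} and with *total* Σx_i ≤ R. Its benefit is ΣP_{g_i}(x_i).

Among the splits of a given total, the *witness* is the one of largest benefit that comes first lexicographically under the orders ≺_{g_i}. The set of witnesses is W(σ).

Thus |W(σ)| ≤ M. The empty sequence has one witness, of total 0. The orders are defined from the blocks upward.

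- For a block, ≺_g is the increasing order of costs.
- For g = g′ ⊗ g″, costs are ordered as their witnesses in W(g′, g″) are ordered lexicographically.
- For g = g′ ∨ g″, the *side* of t is the first child if P_{g′}(t) = P_g(t), and the second child otherwise. Costs on the first side come first. Within a side we use the order of that child.

**PROPOSITION 3.** *Let x ∈ W(σ).*

*(a) Deleting position i from x gives a witness of the sequence σ−i obtained by deleting g_i.*

*(b) Let g_i = g′ ⊗ g″, and let σ′ have the two gates g′, g″ in place of g_i. Then W(σ) is obtained from W(σ′) by adding the two corresponding entries of each vector.*

*(c) Let g_i = g′ ∨ g″, and let σ′ have the side of x_i in place of g_i. Then x ∈ W(σ′).*

*Proof.* (a) Suppose another split of σ−i has the same total and either a larger benefit, or the same benefit and an earlier place in the order. Inserting x_i gives a split that beats x.

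(b) For a split z of σ, form e(z) by replacing z_i with its witness in W(g′, g″). The map e preserves totals and benefits. By the definition of ≺_{g_i}, it also preserves lexicographic order. By (a), every witness of σ′ lies in its image. Hence e maps W(σ) onto W(σ′).

(c) Let h be the side of x_i, and let z be the witness of σ′ with the same total as x. The benefit of x is the same in σ and σ′, while that of z is at least as large in σ as in σ′. By the optimality of x and z, all these benefits are equal. In particular, P_h(z_i) = P_{g_i}(z_i).

Suppose z ≠ x, so that z precedes x in σ′. If they first differ at a position other than i, then z also precedes x in σ. If they first differ at i, then z_i ≺_h x_i, and the side of z_i is h or an earlier side. Again z precedes x in σ. Both cases contradict x ∈ W(σ). ∎

We store each order as an array of ranks, so two splits can be compared in O(1) time.

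**PROPOSITION 4.** *Let σ have length c+1. Given the tables and orders of its gates and all the sets W(σ−i), we can compute W(σ) in O(M^{1+1/c}) time.*

*Proof.* Number the positions 0, …, c, and write W_i = W(σ−i). Regard W₀ as a subset of ℤ^c. For z ∈ W₀ and 1 ≤ i ≤ c, let L_i(z) be the list of all a such that (a, z), with position i deleted, belongs to W_i.

This list depends only on the line through z in direction i. The lists of distinct lines in direction i have total length at most |W_i| ≤ M. Radix sorting finds all the lists and links each z to its c lists in O(M) time.

For each z, choose its shortest list and try (a, z) for every a in that list. Keep the best split of each total up to R. By Proposition 3(a), every witness is tried. It remains to show that

Σ_{z∈W₀} min_i |L_i(z)| ≤ c·M^{1+1/c}.  (2)

Suppose every axis-parallel line that meets a nonempty set S ⊂ ℤ^c contains at least k of its points. Then S has at least k nonempty slices along the last coordinate, each with the same property. So |S| ≥ k^c by induction on c. It follows that every nonempty subset of W₀ meets some axis-parallel line in at least one and at most M^{1/c} points.

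Starting with W₀, repeatedly choose such a line and delete its points. These points contribute to (2) at most M^{1/c} times the length of that line's list. No line is chosen twice, and all the lists together have length at most cM. This proves (2). ∎

### 3.1. PSEUDO-CODE OF THE WITNESS ALGORITHM

The *record* of σ is W(σ), indexed by total. For a single gate g it also includes P_g, the ranks of ≺_g, and tracing data. The tracing data are the sides for a ∨-gate, W(g′, g″) for a ⊗-gate, and the data of Proposition 1 for a block.

The *expansions* of σ at position i are the sequences of Proposition 3. A ⊗-gate gives one expansion, in which both children replace it. A ∨-gate gives two, one for each child. A block gives none.

The *prerequisites* of (σ, i) are the proper subsequences of σ, together with the subsequences of length at most c of its expansions at i.

```
ALGORITHM Witnesses(σ, i)
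Input:  σ of length at most c, and the records of the prerequisites
Output: the record of σ
begin
  g := the gate at position i;
  if g is a ⊗-gate then
    σ' := the expansion;
    if σ' has length c+1 then compute W(σ') by Proposition 4;
    if σ = (g) then derive P_g and its order from W(σ');
    obtain W(σ) by Proposition 3(b);
  else if g is a ∨-gate then
    if σ = (g) then derive P_g and its order from the children;
    for each total, compare the witnesses of the two expansions
      as splits of σ, and keep the better;
  else
    if σ = (g) then compute P_g by Proposition 1;
    obtain W(σ) from W(σ−i) by the block step below;
  endif
end
```

In the block step, we first sort the witnesses y of σ−i lexicographically by their first i−1 entries. Let ρ(y) ∈ {0, …, M−1} be the rank of this prefix, with equal prefixes receiving equal ranks. Define a table by

A(total of y) = M²·(benefit of y) − M·ρ(y),

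with −∞ elsewhere. Replace every atom [r, b] of the block by [r, M²b − r], and apply Proposition 1 to A and this formula. The entry at t becomes the maximum of

M²·(benefit of y + P_g(a)) − M·ρ(y) − a  (3)

over all pairs (y, a) of total t. We recover a from the maximum modulo M, look up y by its total t−a, and insert a at position i.

### 3.2. ANALYSIS

Give a gate of height h the weight 3^h, where blocks have height 0. The weight of a sequence is the sum of the weights of its gates.

**PROPOSITION 5.** *Witnesses(σ, i) is correct and takes O(M^{1+1/c}) time. It has O(1) prerequisites, each of smaller weight than σ.*

*Proof.* The first two cases follow from Propositions 3 and 4, with ranks computed by radix sorting.

In the block step, the true witness is among the pairs (y, a), by Proposition 3(a). Since 0 ≤ Mρ(y) + a < M², expression (3) prefers the largest benefit, then the earliest prefix, then the smallest a. For a fixed total, a determines y, so this is the preference of Definition 3. The step takes O(KM) = O(M^{1+1/c}) time.

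Finally, a sequence of length at most c+1 has O(1) subsequences, and the two children of a gate together weigh less than the gate. ∎

## 4. Dynamic Simplification

A *change* assigns a new cost and benefit to one item. An item is *modified* while its data differ from their initial values, so restoring those values makes it unmodified again. An item can be switched off by giving it cost R+1. The tree and R stay fixed.

**THEOREM 1.** *Fix an integer c ≥ 1. An EMCTKP instance can be solved and preprocessed in O(nR + n^c R^{1/c}) time and O(nR + n^c) space so that the following holds. If at most f ≥ 1 items are modified before and after a change, the change is processed in worst-case time*

O(f^{c−1} (log n)^c R^{1+1/c}).

*The additional space is O((f log n)^c R). After each change, the optimum for any capacity up to R is available in O(1) time, and an optimal simplified tree in O(n) time.*

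*Proof.* Let K = ⌈M^{1/c}⌉. If n < K, we run Proposition 1 initially and after each change, in time O(nR) = O(R^{1+1/c}). So assume n ≥ K, and build Γ.

*Preprocessing.* We compute the *initial record* of every sequence of at most c gates, recursively computing missing prerequisites first. By Proposition 5 this terminates. There are O((n/K)^c) = O(n^c/M) sequences, so the time is O(n^c M^{1/c}). The witness sets occupy O(n^c) words. The tracing data and working space occupy O(nR) words.

*Invariant.* Call a gate *affected* if its subcircuit contains a block with a modified item. Call it *active* if it is affected or is a child of an affected gate. By Proposition 2(b), there are O(f log n) active gates.

A record depends only on the subcircuits of its gates. Hence the initial record of a sequence with no affected gate is valid, and we never overwrite it. We maintain a *current record* for every sequence of at most c active gates that contains an affected gate. Pointers to these records are kept in a second array indexed by sequences, allocated during preprocessing.

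*Processing a change.* Let E consist of the blocks containing the changed item, their ancestors, and the children of those ancestors. Then |E| = O(log n). A gate outside E keeps its data, and it neither gains nor loses the status of affected or active. With counters at the gates, we update these statuses and the list of active gates in O(log n) time.

We discard the current records that contain a gate of E. All other current records remain valid, and every record now missing contains a gate of E. The numbers of discarded and of missing records are therefore both O(log n · (f log n)^{c−1}).

For a missing record σ, choose a position i holding an affected gate and call Witnesses(σ, i). The children of that gate are active, so every prerequisite consists of active gates. Each prerequisite thus has a valid initial record, has a valid current record, or is itself missing. In the last case we compute it first, and the recursion terminates because the weights decrease.

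Each missing record is computed once, in O(M^{1+1/c}) time, which gives the time bound. The current witness sets take O((f log n)^c R) words. The current tracing data of the blocks stay within O(nR) words.

*Reporting.* After each change we take prefix maxima of the output table, in O(R) time. To list a solution, we follow the tracing data from the output gate. By Proposition 2(c), no gate is visited twice. Each of the O(n/K) blocks is traced in O(K) time, for a total of O(n). ∎

In particular, any instance that differs from the initial one in f items is solved in O((f log n)^c R^{1+1/c}) time.

One would like to have both preprocessing near nR and updates near R. The next proposition shows that this would bring the decision form of (max,+)-convolution far below the bound of [2].

**PROPOSITION 6.** *Suppose that, for f ≤ 3, the optimum for each capacity up to R can be maintained with (nR)^{1+o(1)} preprocessing and R·(nR)^{o(1)} time per change or query. Then, given m and three sequences α, β, γ of N polynomially bounded integers, max{α_i + β_j + γ_k : i+j+k = m} can be computed in N^{3/2+o(1)} time.*

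*Proof.* Pad with sufficiently negative entries so that N = L², and index the sequences from 0. Choose an integer B greater than six times the largest absolute value. Put R = 3L.

Cut each sequence into L segments of length L. For segment I of α, attach a path of L unit-cost nodes to a root of zero cost and benefit. Choose the benefits so that its first p nodes have total benefit (p+1)B + α_{IL+p−1}, for 1 ≤ p ≤ L. Treat β and γ likewise. Initially, the first node of every path is switched off.

Consider segments I₁, I₂, I₃ of the three sequences for which t = m − L(I₁+I₂+I₃) + 3 lies between 3 and 3L. Switch their paths on, query capacity t, and switch them off. By the choice of B, an optimum uses all three paths and exactly t of their nodes. Its value, less (t+3)B, is the required maximum restricted to these segments.

There are O(N) such triples, and n = O(N) and R = O(√N). ∎

## 5. Solving a Single Instance

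### 5.1. PARALLEL COMPUTATION

If no changes are expected, far fewer records suffice.

**THEOREM 2.** *Fix an integer c ≥ 1. On a CREW PRAM, EMCTKP can be solved with Õ(nR) work and Õ(R^{1/c}) depth. It can also be solved with Õ(nR^{1+1/c}) work and polylogarithmic depth.*

*Proof.* Let 1 ≤ K ≤ min{n, ⌈M^{1/c}⌉}. Call a sequence (g₁, …, g_j) of gates of Γ *nested* if g_i is a child of a proper ancestor of g_k whenever i < k. Single gates are nested. Subsequences of a nested sequence are nested, and so are its expansions at the last position.

We can therefore compute the records of all nested sequences of length at most c by always expanding the last position. Once the last gate is chosen, there are O(log n) possibilities for each of the others. So there are O((n/K)(log n)^{c−1}) such sequences.

We process sequences of equal weight simultaneously, in increasing order of weight. A weight is determined by at most c heights, each O(log n), so there are O((log n)^c) rounds.

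A call of Witnesses uses O(1) sorts, prefix sums and groupwise maxima on O(M^{1+1/c}) entries. These take polylogarithmic depth and Õ(M^{1+1/c}) work. The call may also use Proposition 1 on a block, which takes O(K) consecutive operations on M independent entries. The total work is thus Õ(nM^{1+1/c}/K), and the depth is Õ(K).

The construction of Γ fits in these bounds. Subformula sizes are computed by parallel tree contraction [1], each block is written by one processor in O(K) steps, and the removals take O(log n) rounds. Tracing a solution takes depth O(log n + K).

Taking K = 1 gives the second claim. Taking K = ⌈M^{1/c}⌉ gives the first, unless n is smaller than this value. In that case, Proposition 1 applied to Φ already has work O(nR) and depth O(n) = O(R^{1/c}). ∎

### 5.2. HANDLING REPEATED SUBTREES

A scene graph often stores an object once and refers to it many times. Suppose the tree is the unfolding of a rooted acyclic graph with s nodes, impostors and arcs in total. Copies of an item have the same cost and benefit, but each copy is selected separately. Equation (1) then gives a circuit with O(s) gates.

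**THEOREM 3.** *For every integer d ≥ 0, all tables of a circuit with s gates and atoms as inputs can be computed in O(2^d s^{d+1} R^{1+2^{−d}}) time. Consequently, for a tree with a shared description of size s ≥ 2, the optimal value of EMCTKP can be computed in O(s^{d+1}R^{1+2^{−d}}) time for fixed d, and also in R·s^{O(log log R)} time.*

We may assume d ≤ ⌈log₂ log₂ M⌉, since larger d gives no better bound. Put Δ = ⌈M^{2^{−d}}⌉. We compute the tables with children before parents, and call a gate *finished* once its table is known.

Let A be a table with a linear order on its support, whose elements we call *sources*. The *winner* of (A, g, t) is the first source y that maximizes A(y) + P_g(t−y), provided that the maximum is finite.

The procedure below produces a guess ω_g(t) of the winner for each finished gate g, and a set F of sources on which it gives up. To *offer* y to (g, t) is to make y the guess if its value is finite and it beats the present guess, or if there is no guess yet. An offer takes O(1) time. Offers with t > R or with undefined arguments are ignored.

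```
Procedure Extend(A, e)
begin
  if e = 0 then return (the support of A, no guesses);
  F := ∅;
  for each finished gate g, children first, do
    if g is an atom [r,b] then offer each source y to (g, y+r);
    if g = p ∨ q then offer ω_p(t) and ω_q(t) to (g,t), for all t;
    if g = p ⊗ q then
      A'(u) := A(y) + P_p(u−y), where y = ω_p(u);
      A"(u) := A(y) + P_q(u−y), where y = ω_q(u);
      %% comment: an entry is −∞ if its y is undefined
      order A' by the rank of y, then by increasing u;
      order A" by the rank of y, then by decreasing u;
      (F', η') := Extend(A', e−1);
      (F", η") := Extend(A", e−1);
      offer ω_p(η'_q(t)) and ω_q(η"_p(t)) to (g,t), for all t;
      for each source y do
        X := {u ∈ F' : ω_p(u) = y};  Y := {v ∈ F" : ω_q(v) = y};
        if |X| > Δ^(2^(e−1)) then add y to F;
        else offer y to (g, u+v−y) for all u ∈ X and v ∈ Y;
  return (F, ω);
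end
```

**PROPOSITION 7.** *After Extend(A, e), if the winner of (A, g, t) exists and is not in F, then it equals ω_g(t). Moreover, |F| ≤ s^e M/Δ^{2^e−1}, and the running time is O((2s)^e ΔM).*

*Proof.* The case e = 0 is immediate. We use induction on e and, for the first claim, on the gates. Let y ∉ F be the winner of (A, g, t). It suffices to show that y is offered. This is clear for an atom. At a ∨-gate, y is also the winner for a child that attains P_g(t−y).

Let g = p ⊗ q. Write t−y = a+b with P_g(t−y) = P_p(a) + P_q(b), taking a as small as possible. For every source z and all a₁, b₁ with a₁+b₁ = t−z,

A(z) + P_p(a₁) + P_q(b₁) ≤ A(y) + P_g(t−y),  (4)

and the inequality is strict if z precedes y.

Put u = y+a and v = y+b. Taking b₁ = b in (4) shows that y wins (A, p, u). Taking a₁ = a shows that it wins (A, q, v). By induction, ω_p(u) = ω_q(v) = y.

Every finite term A′(w) + P_q(t−w) has the form of the left side of (4), with z = ω_p(w). The term w = u attains equality. It is the first to do so in the order of A′, because no source before y attains equality and a is minimal. Hence u wins (A′, q, t). Since b is maximal, the same argument shows that v wins (A″, p, t).

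If u ∉ F′ or v ∉ F″, a recursive call finds the corresponding winner, and y is offered. Otherwise u ∈ X and v ∈ Y. As y was not added to F, it is offered at u+v−y = t.

At one gate, the sets X of different sources are disjoint. So at most |F′|/Δ^{2^{e−1}} sources are added to F there. Summing over at most s gates and applying the inductive bound on |F′| gives the bound on |F|.

The sets Y are disjoint too. The pairs tried at one gate therefore number at most Δ^{2^{e−1}}|F″| ≤ s^{e−1}ΔM. The other nonrecursive work is O(M) per gate, using radix sorting. The time thus satisfies T₀ = O(M) and

T_e ≤ 2s·T_{e−1} + O(s^e ΔM),

which gives T_e = O((2s)^e ΔM). ∎

*Proof of Theorem 3.* Atoms and ∨-gates take O(M) time each. To finish g = p ⊗ q, call Extend(P_p, d) with any order on the support. By Proposition 7, P_g(t) is the maximum of P_p(y) + P_q(t−y) over y ∈ F and y = ω_q(t).

Since Δ^{2^d} ≥ M, we have |F| ≤ s^d Δ. Each gate therefore takes O((2s)^d ΔM) time, and summing over the gates gives the bound. For the last claim, take d = ⌈log₂ log₂ M⌉, so that Δ = 2. ∎

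## 6. Conclusions

With polynomial preprocessing, the exact optimum of EMCTKP can be maintained in time close to linear in R and polylogarithmic in n, as long as few items differ from the initial instance. The same witness algorithm parallelizes the O(nR) computation with a polylogarithmic increase in work. When subtrees repeat, the factor n can be replaced by a polynomial in the size of the shared description, at the price of a factor R^ε.

These results are asymptotic, and we have not tested them experimentally. It remains open whether comparable update times are possible when modified items accumulate without bound.

## References

1. Abrahamson, K., Dadoun, N., Kirkpatrick, D. G. and Przytycka, T.: A simple parallel tree contraction algorithm, *J. Algorithms* **10** (1989), 287–302.
2. Alman, J. and Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.
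3. Alon, N., Yuster, R. and Zwick, U.: Finding and counting given length cycles, *Algorithmica* **17** (1997), 209–223.
4. Brent, R. P.: The parallel evaluation of general arithmetic expressions, *J. ACM* **21** (1974), 201–206.
5. Cho, G. and Shaw, D. X.: A depth-first dynamic programming algorithm for the tree knapsack problem, *INFORMS J. Computing* **9** (1997), 431–438.
6. Cohen, R. F. and Tamassia, R.: Dynamic expression trees, *Algorithmica* **13** (1995), 245–265.
7. Correa, C., Marsic, I. and Sun, X.: Exact and heuristic algorithms for dynamic tree simplification, *J. Math. Model. Algorithms* **4** (2005), 331–353.
8. Deng, M., Mao, X. and Zhong, Z.: On problems related to unbounded SubsetSum: A unified combinatorial approach, arXiv:2202.13484, 2022.
9. Eberle, F., Megow, N., Nölke, L., Simon, B. and Wiese, A.: Fully dynamic algorithms for knapsack problems with polylogarithmic update time, arXiv:2007.08415, 2020.
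10. Henzinger, M., Neumann, S., Räcke, H. and Schmid, S.: Dynamic maintenance of monotone dynamic programs and applications, arXiv:2301.01744, 2023.
11. Johnson, D. S. and Niemi, K. A.: On knapsacks, partitions, and a new dynamic programming technique for trees, *Math. Oper. Res.* **8** (1983), 1–14.
12. Kumabe, S., Maehara, T. and Sin'ya, R.: Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem, arXiv:1807.04942, 2018.
13. Loomis, L. H. and Whitney, H.: An inequality related to the isoperimetric inequality, *Bull. Amer. Math. Soc.* **55** (1949), 961–962.
14. Ngo, H. Q., Porat, E., Ré, C. and Rudra, A.: Worst-case optimal join algorithms, *J. ACM* **65**(3) (2018), Article 16.
15. Reid-Miller, M., Miller, G. L. and Modugno, F.: List ranking and parallel tree contraction, in J. H. Reif (ed.), *Synthesis of Parallel Algorithms*, Morgan Kaufmann, 1993.
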